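\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\tS}{\tilde{S}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\btS}{\tilde{\mathbf{S}}}
\newcommand{\Isup}{\overline{\mathbf{I}}}
\newcommand{\Iinf}{\underline{\mathbf{I}}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of the information-spectrum capacity formula for
classical-quantum channels with rate limited side information at the encoder}
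\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Warsi and Coon determined, in the information-spectrum setting, the capacity
region of a classical-quantum Gel'fand-Pinsker channel whose encoder receives
a rate limited description of the state. We give a short, self-contained proof
of their theorem for arbitrary sequences of channels and state distributions,
with countable alphabets and separable output spaces. The decoder consists of
successive differences of operator inverses. Its error bound for a message has
no interference term from that message's own bin or from later bins. The bins
can therefore be chosen one at a time as lossy source codes, and the state
encoder is one more such code. The only facts needed are that inversion
reverses the operator order, and that a given one of $L+1$ exchangeable random
variables is the strict minimum with probability at most $1/(L+1)$.
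\end{abstract}

\section{Introduction}
Coding theorems proved by typicality need some regularity of the channel from
one use to the next. The information-spectrum method of Verd\'u and Han
\cite{verdu-han,han-book} dispenses with it, and expresses capacity through
the tails of a log-likelihood ratio. Hayashi and Nagaoka
\cite{hayashi-nagaoka} carried the method over to classical-quantum channels
by means of an operator inequality that has since become a standard tool.

This paper concerns channels with a state. Alice chooses an input $x^n$,
nature draws $s^n\sim p_{S^n}$, and Bob receives the density operator
$\rho^{B^n}_{x^n,s^n}$. A helper, Charlie, sees $s^n$ but not the message, and
describes $s^n$ to Alice at rate $R_S$ before she transmits. Gel'fand and
Pinsker \cite{gelfand-pinsker} found the capacity of the classical memoryless
channel when Alice knows the state exactly. For a rate limited description the
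classical result, which we quote only for comparison, is as follows.

\begin{theorem}[Heegard and El Gamal \cite{heegard-elgamal}]
For a discrete memoryless channel $p(y\mid x,s)$ with i.i.d.\ state, and any
distribution $p(s)p(\ts\mid s)p(u\mid\ts)p(x\mid u,\ts)p(y\mid x,s)$, all
pairs with $R<I[U;Y]-I[U;\tS]$ and $R_S>I[S;\tS]$ are achievable.
\end{theorem}

Tan \cite{tan} obtained the information-spectrum formula for the classical
Gel'fand-Pinsker channel. Warsi and Coon \cite{warsi-coon} obtained it for
quantum outputs and a rate limited helper. The main difficulty in their proof
is that Alice selects her codeword after inspecting a whole bin of candidates,
so that the channel output is correlated with the candidates she rejects.
Charlie's selection creates a second such dependence. Building on
\cite{rsw}, they use two rejection samplers, two auxiliary tests on Charlie's
codewords, the Hayashi-Nagaoka inequality, an estimate of the conditional law
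of the selected words, and an over-counting argument.

Shorter arguments exist for neighbouring problems. The stochastic coders of
Yassaee, Aref and Gohari \cite{yag} and the Poisson matching lemma of Li and
Anantharam \cite{li-anantharam} treat the classical Gel'fand-Pinsker channel,
with decoders that use the posterior distribution given a classical output.
For quantum outputs, the Hayashi-Nagaoka inequality can be replaced by Cheng's
trace inequality \cite{cheng} (see also \cite{wilde}) or by a quantum union
bound \cite{odonnell}. Applied to the codewords of a binned code, however,
these still produce terms from the rejected candidates, and so leave the
dependence to be dealt with.

\subsection*{Our Result}
We give a new proof of the following theorem. Throughout, alphabets are finite
or countable and Hilbert spaces are separable. All of them, including the
auxiliary alphabets, may depend on $n$ arbitrarily, and no product structure
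is assumed.

\begin{theorem}[Warsi and Coon \cite{warsi-coon}]\label{main}
Consider any sequence of classical-quantum channels
$(x^n,s^n)\mapsto\rho^{B^n}_{x^n,s^n}$ and state distributions $p_{S^n}$. A
pair $(R,R_S)$ is achievable (Definition \ref{def:ach}) if and only if
\begin{equation}\label{region}
R\le\Iinf[\bU;\bB]-\Isup[\bU;\btS],\qquad R_S\ge\Isup[\bS;\btS]
\end{equation}
for some sequence of states of the form
\begin{align}
\Theta^{S^n\tS^nU^nX^nB^n}=\sum_{s^n,\ts^n,u^n,x^n}
&p_{S^n}(s^n)\,p(\ts^n\mid s^n)\,p(u^n\mid\ts^n)\,p(x^n\mid u^n,\ts^n)
\nonumber\\[-2mm]
&\qquad\proj{s^n,\ts^n,u^n,x^n}\otimes\rho^{B^n}_{x^n,s^n}.\label{theta}
\end{align}
Here $\Isup[\bU;\btS]$ is understood to be finite, so that the difference in
\eqref{region} is defined.
\end{theorem}

As in \cite{warsi-coon}, two special cases follow.

\begin{corollary}
\begin{description}
\item[$(a)$] (Hayashi and Nagaoka \cite{hayashi-nagaoka}) If there is no
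state, the capacity is the supremum of $\Iinf[\mathbf{X};\bB]$ over all
sequences of input distributions.
\item[$(b)$] If $\cS^n$ is the $n$-th power of a finite set $\cS$ and Alice
sees $S^n$, the capacity is the supremum of $\Iinf[\bU;\bB]-\Isup[\bU;\bS]$
over the sequences \eqref{theta} with $\tS^n=S^n$.
\end{description}
\end{corollary}
\begin{proof}
For achievability take $\tS^n$ constant and $U^n=X^n$ in $(a)$. In $(b)$ take
$\tS^n=S^n$ and $R_S=\log|\cS|$, which suffices by \eqref{conv1}. The converse
in Section \ref{sec:conv} takes $U^n$ to be the message and $\tS^n$ to be what
Alice is told, which gives $(b)$. In $(a)$ the encoder may be taken
deterministic, and then \eqref{tests} shows that
$\Iinf[\bU;\bB]=\Iinf[\mathbf{X};\bB]$.
\end{proof}

The new ingredient is the decoder. Let $T_m$ be a large multiple of the sum of
the tests for all codewords in the first $m$ bins. Bob uses the operators
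\[
(\id+T_{m-1})^{-1}-(\id+T_m)^{-1}.
\]
Adding a codeword to bin $m$ can only increase this operator. Rejected
candidates therefore cost nothing, and the only interference comes from
earlier bins, which are already fixed when bin $m$ is chosen
(Lemma \ref{lem:dec}). Choosing bin $m$ becomes a lossy source coding problem
(Lemma \ref{lem:cov}). So does choosing Charlie's map, with Bob's error
probability as the distortion. None of the devices listed above is needed, and
the law of a selected codeword is never computed. No outside coding theorem or
trace inequality is invoked.

Several of the ideas are old. Building a code one message at a time is due to
Feinstein \cite{feinstein}. Winter \cite{winter} and Ogawa and Nagaoka
\cite{ogawa-nagaoka} gave quantum versions, using a square-root update and the
gentle measurement lemma. Lemma \ref{lem:cov} is a one-shot form of the direct
part of the general rate-distortion theorem \cite{steinberg-verdu,han-book},
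and its proof by ranks is close to the approach of Elkayam and Feder
\cite{elkayam-feder}. Treating a later error probability as a distortion goes
back to Wyner \cite{wyner}; see also \cite{iwata-muramatsu,tan}. Other ways to
merge non-commuting tests appear in \cite{ajw,sen}, and a different decoder
involving resolvents appears in \cite{beigi-tomamichel}. We do not know of an
earlier use of the measurement in Lemma \ref{lem:dec}. The converse is that of
\cite{warsi-coon}, with the two standard estimates it quotes proved in place.

\section{Definition}
Logarithms are to base $2$, and $[1:M]=\{1,\dots,M\}$. For self-adjoint $F$
and $G$, the projector onto the non-negative spectral subspace of $F-G$ is
written $\{F\succeq G\}$. For a pair of random variables $(A,V)$, a
classical-quantum state $\Theta^{UB}$ and numbers $c,\lambda>0$, put
\begin{align*}
\xi_{AV}(c)&:=\Pr\left\{p_{AV}(A,V)>c\,p_A(A)\,p_V(V)\right\},\\
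\eta_{UB}(\lambda)&:=1-\tr\left[\{\Theta^{UB}\succeq
\lambda\,\Theta^U\otimes\Theta^B\}\,\Theta^{UB}\right].
\end{align*}

\begin{definition}\label{def:spec}
The spectral-sup mutual information rate of a sequence of pairs $(A^n,V^n)$,
and the spectral-inf mutual information rate of a sequence of states
$\Theta^{U^nB^n}$, are
\begin{align*}
\Isup[\mathbf{A};\mathbf{V}]&:=\inf\left\{a:\xi_{A^nV^n}(2^{n(a+\gamma)})\to0
\text{ for every }\gamma>0\right\},\\
\Iinf[\bU;\bB]&:=\sup\left\{a:\eta_{U^nB^n}(2^{n(a-\gamma)})\to0
\text{ for every }\gamma>0\right\}.
\end{align*}
\end{definition}
The first quantity is symmetric in its arguments. It is non-negative because
$1-\xi_{AV}(c)\le c$.

\begin{definition}
An $(n,M_n,M_{e,n},\eps_n)$ code is given by Charlie's map
$f_{e,n}:\cS^n\to[1:M_{e,n}]$, Alice's possibly randomized map
$f_n:[1:M_n]\times[1:M_{e,n}]\to\cX^n$, and Bob's POVM
$\{\beta(m)\}_{m=1}^{M_n}$, subject to
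\[
\frac1{M_n}\sum_{m=1}^{M_n}\E\,\tr\left[(\id-\beta(m))\,
\rho^{B^n}_{f_n(m,f_{e,n}(S^n)),\,S^n}\right]\le\eps_n .
\]
The expectation is over $S^n$ and Alice's private randomness.
\end{definition}

\begin{definition}\label{def:ach}
A pair of real numbers $(R,R_S)$ is achievable if some sequence of codes has
\[
\eps_n\to0,\qquad\liminf_{n\to\infty}\tfrac1n\log M_n\ge R,\qquad
\limsup_{n\to\infty}\tfrac1n\log M_{e,n}\le R_S .
\]
\end{definition}

\begin{remark}\label{rem:diag}\normalfont
It suffices to find, for each integer $j\ge1$ and all $n\ge n_j$, a code with
error at most $1/j$, message rate at least $R-1/j$ and helper rate at most
$R_S+1/j$. Indeed, take the $n_j$ strictly increasing and use the $j$-th
family for $n_j\le n<n_{j+1}$. In particular the achievable set is closed. In
\cite{warsi-coon} achievability is written with strict rate inequalities and
an arbitrarily small error tolerance. By the same observation, the closure of
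the set so defined is the set of Definition \ref{def:ach}.
\end{remark}

\section{Proof of Theorem \ref{main}}
\subsection{Achievability}
The first lemma supplies both encoders, and the second supplies the decoder.

\begin{lemma}\label{lem:cov}
Let $(A,V)$ be a pair of discrete random variables, let $d(a,v)\in[0,1]$, and
let $c,t\ge1$. There is a map $\phi$ from the alphabet of $A$ to that of $V$,
taking at most $ct$ values, such that
\[
\E\,d(A,\phi(A))\le\E\,d(A,V)+\xi_{AV}(c)+1/t .
\]
\end{lemma}
\begin{proof}
Let $L=\lfloor ct\rfloor$. Draw $V_0,\dots,V_L$ from $p_V$, independently of
each other and of $(A,V)$, and put $\mu(a)=\min_{1\le j\le L}d(a,V_j)$. Then
\begin{align*}
\E\,\mu(A)-\E\,d(A,V)
&\overset{a}{\le}\Pr\{d(A,V)<\mu(A)\}\\
&\overset{b}{\le}\xi_{AV}(c)+c\Pr\{d(A,V_0)<\mu(A)\}
\overset{c}{\le}\xi_{AV}(c)+\frac{c}{L+1}.
\end{align*}
Here $a$ uses $0\le d\le1$. Step $b$ uses $p_{AV}\le c\,p_Ap_V$, which holds
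outside a set of $p_{AV}$-probability $\xi_{AV}(c)$. Step $c$ holds because
the $L+1$ variables $d(A,V_j)$ are exchangeable and at most one is strictly
smaller than all the others. Since $c/(L+1)\le1/t$, it remains to fix a
realization of $V_1,\dots,V_L$ that does no worse than the average, and to let
$\phi(a)$ attain the minimum $\mu(a)$.
\end{proof}

\begin{lemma}\label{lem:dec}
Let $0=T_0\preceq T_1\preceq\dots\preceq T_M$ be bounded operators and let
$t>0$. There is a POVM $\{\beta(m)\}_{m=1}^M$ such that, for every $m$ and
every projector $\Lambda$ with $t\Lambda\preceq T_m$,
\[
\id-\beta(m)\preceq(\id-\Lambda)+T_{m-1}+\id/t .
\]
\end{lemma}
\begin{proof}
Recall that $\id\preceq F\preceq G$ implies $G^{-1}\preceq F^{-1}$: the
operator $F^{-1/2}GF^{-1/2}$ is at least $\id$, so its inverse
$F^{1/2}G^{-1}F^{1/2}$ is at most $\id$.

Put $G_m=(\id+T_m)^{-1}$ for $m<M$, and $G_M=0$. These operators decrease from
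$\id$ to $0$, so $\beta(m):=G_{m-1}-G_m$ defines a POVM. Now add the two
inequalities
\[
\id-G_{m-1}\preceq T_{m-1},\qquad
G_m\preceq(\id+t\Lambda)^{-1}=\id-\Lambda+\frac{\Lambda}{1+t},
\]
the first of which is the scalar inequality $1-(1+x)^{-1}\le x$ for $x\ge0$.
\end{proof}

Let $(R,R_S)$ satisfy \eqref{region}, and write $r=\Isup[\bU;\btS]$. Fix
$\gamma>0$ and $n$, drop the superscripts $n$, and set
\[
t=2^{n\gamma},\qquad c_1=2^{n(r+\gamma)},\qquad c_2=2^{n(R_S+\gamma)},\qquad
\lambda=2^{n(R+r-\gamma)} .
\]
Note that $t,c_1,c_2\ge1$. The number of messages will be
$M=\lceil\lambda/(c_1t^3)\rceil=\lceil2^{n(R-5\gamma)}\rceil$.

All expectations below refer to the law of $(S,\tS,U)$ in \eqref{theta}.
Values of $\tS$ and $U$ that have probability zero are discarded. Define
\[
\omega_{u,\ts,s}=\sum_xp(x\mid u,\ts)\,\rho^B_{x,s},\qquad
\omega_{u,\ts}=\sum_sp(s\mid\ts)\,\omega_{u,\ts,s},\qquad
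\omega_u=\sum_{\ts}p(\ts\mid u)\,\omega_{u,\ts}.
\]
By \eqref{theta}, $\Theta^{UB}=\sum_up(u)\proj u\otimes\omega_u$ and
$\Theta^B=\E\,\omega_{U,\tS}$. The projector defining $\eta_{UB}(\lambda)$ is
thus block diagonal, with blocks
$\Lambda_u:=\{\omega_u\succeq\lambda\Theta^B\}$. Hence
\begin{equation}\label{tests}
\E\,\tr\left[(\id-\Lambda_U)\,\omega_{U,\tS}\right]=\eta_{UB}(\lambda),\qquad
\tr\left[\Lambda_u\Theta^B\right]\le\frac{\tr[\Lambda_u\omega_u]}{\lambda}
\le\frac1\lambda\quad\text{for every }u .
\end{equation}

\medskip\noindent{\bf The codebook:}
Start from $T_0=0$. For $m=1,\dots,M$ in turn, apply Lemma \ref{lem:cov} to
the pair $(\tS,U)$, with $c=c_1$ and the distortion
\[
d_m(\ts,u):=\min\left\{1,\
\tr\left[(\id-\Lambda_u+T_{m-1})\,\omega_{u,\ts}\right]\right\}.
\]
Call the resulting map $\phi_m$. Its range $\cC_m$ is the bin of message $m$,
and has at most $c_1t$ elements. Put
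\[
T_m:=T_{m-1}+t\sum_{u\in\cC_m}\Lambda_u .
\]
Whatever the earlier bins are, \eqref{tests} and the choice of $M$ give
$\tr[T_{m-1}\Theta^B]\le(M-1)c_1t^2/\lambda\le1/t$, and therefore
\begin{equation}\label{cost}
\E\,d_m(\tS,U)\le\eta_{UB}(\lambda)+1/t .
\end{equation}

\medskip\noindent{\bf Alice's encoding strategy:}
Given the message $m$ and a description $\ts$ from Charlie, Alice transmits an
input drawn from $p(x\mid\phi_m(\ts),\ts)$.

\medskip\noindent{\bf Bob's decoding strategy:}
Bob measures with the POVM that Lemma \ref{lem:dec} assigns to
$T_0,\dots,T_M$.

\medskip\noindent{\bf Charlie's encoding strategy:}
Alice and Bob are now fixed. If the state is $s$ and Alice is told $\ts$,
their average error probability is
\[
d(s,\ts):=\frac1M\sum_{m=1}^M
\tr\left[(\id-\beta(m))\,\omega_{\phi_m(\ts),\ts,s}\right]\in[0,1].
\]
Apply Lemma \ref{lem:cov} to the pair $(S,\tS)$, with $c=c_2$ and this
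distortion, and call the resulting map $\psi$. Charlie tells Alice $\psi(s)$
by sending its index in the range of $\psi$. Thus
$M_e\le c_2t=2^{n(R_S+2\gamma)}$.

\medskip\noindent{\bf Probability of error analysis:}
The error probability of this code is exactly $\E\,d(S,\psi(S))$, and
\begin{align}
\E\,d(S,\psi(S))
&\overset{a}{\le}\E\,d(S,\tS)+\xi_{S\tS}(c_2)+1/t\nonumber\\
&\overset{b}{=}\frac1M\sum_m\E\,\tr\left[(\id-\beta(m))\,
\omega_{\phi_m(\tS),\tS}\right]+\xi_{S\tS}(c_2)+1/t\nonumber\\
&\overset{c}{\le}\frac1M\sum_m\E\,d_m(\tS,\phi_m(\tS))
+\xi_{S\tS}(c_2)+2/t\nonumber\\
&\overset{d}{\le}\eta_{UB}(\lambda)+\xi_{\tS U}(c_1)+\xi_{S\tS}(c_2)+4/t .
\label{oneshot}
\end{align}
Step $a$ is the guarantee of Lemma \ref{lem:cov} for $\psi$. Step $b$ averages
over $S$ given $\tS$. Step $c$ is Lemma \ref{lem:dec}, which applies because
$t\Lambda_u\preceq T_m$ for every $u\in\cC_m$, together with the fact that an
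error probability is at most $1$. Step $d$ is the guarantee of
Lemma \ref{lem:cov} for $\phi_m$, followed by \eqref{cost}.

By \eqref{region} we have $R+r-\gamma<\Iinf[\bU;\bB]$ and
$R_S+\gamma>\Isup[\bS;\btS]$, and of course $r+\gamma>\Isup[\bU;\btS]$. So by
Definition \ref{def:spec} every term of \eqref{oneshot} tends to zero as
$n\to\infty$. The message rate is at least $R-5\gamma$ and the helper rate is
at most $R_S+2\gamma$. As $\gamma>0$ was arbitrary, Remark \ref{rem:diag}
shows that $(R,R_S)$ is achievable.\qed

\subsection{Converse}\label{sec:conv}
Take a sequence of codes achieving $(R,R_S)$. Let $U^n$ be the uniformly
distributed message, $\tS^n=f_{e,n}(S^n)$ and $X^n=f_n(U^n,\tS^n)$. The
resulting state has the form \eqref{theta}. Since $U^n$ and $\tS^n$ are
independent, $\Isup[\bU;\btS]=0$.

Because $\tS^n$ is a function of $S^n$ with at most $M_{e,n}$ values,
\begin{equation}\label{conv1}
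\xi_{S^n\tS^n}(c)=\Pr\left\{p_{\tS^n}(\tS^n)<1/c\right\}\le M_{e,n}/c .
\end{equation}
For $c=2^{n(R_S+\gamma)}$ with any $\gamma>0$ this tends to zero. Hence
$\Isup[\bS;\btS]\le R_S$.

For the message rate, let $\lambda>0$ and put
\[
D=\sum_m\proj m\otimes\beta(m),\qquad
\Delta=\Theta^{U^nB^n}-\lambda\,\Theta^{U^n}\otimes\Theta^{B^n},\qquad
\Pi=\{\Delta\succeq0\}.
\]
Then
\[
1-\eps_n-\frac{\lambda}{M_n}\overset{a}{\le}\tr[D\Delta]
\overset{b}{\le}\tr[\Pi\Delta]\le\tr\left[\Pi\,\Theta^{U^nB^n}\right]
=1-\eta_{U^nB^n}(\lambda).
\]
Step $a$ holds because $\tr[D\,\Theta^{U^nB^n}]$ is the probability of correct
decoding and $\tr[D(\Theta^{U^n}\otimes\Theta^{B^n})]=1/M_n$. Step $b$ holds
because $0\preceq D\preceq\id$ and $\Pi\Delta$ is the positive part of
$\Delta$. Taking $\lambda=2^{n(R-\gamma)}$ shows that
$\eta_{U^nB^n}(2^{n(R-\gamma)})\to0$ for every $\gamma>0$. Hence
$R\le\Iinf[\bU;\bB]=\Iinf[\bU;\bB]-\Isup[\bU;\btS]$, and both inequalities in
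\eqref{region} hold.\qed

\section{Conclusion}
The achievability half of the theorem of Warsi and Coon reduces to one source
coding lemma, used for Alice and again for Charlie, and one telescoping
measurement. The reduction works because the measurement identifies a bin
without having to distinguish the codewords inside it. The bound
\eqref{oneshot} holds at every blocklength and contains no dimension or
alphabet size. We have not optimized it, and make no claim about second-order
terms or error exponents. It would be interesting to know whether the same
measurement also shortens the proof of Marton's inner bound for
classical-quantum broadcast channels \cite{rsw}, where two bins are searched
jointly.

\begin{thebibliography}{99}

\bibitem{verdu-han}
S. Verd\'u and T. S. Han, ``A general formula for channel capacity,''
{\em IEEE Trans. Inf. Theory}, vol.~40, pp.~1147--1157, 1994.

\bibitem{han-book}
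T. S. Han, {\em Information-Spectrum Methods in Information Theory}.
Berlin: Springer, 2003.

\bibitem{hayashi-nagaoka}
M. Hayashi and H. Nagaoka, ``General formulas for capacity of
classical-quantum channels,'' {\em IEEE Trans. Inf. Theory}, vol.~49,
pp.~1753--1768, 2003.

\bibitem{gelfand-pinsker}
S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random
parameters,'' {\em Probl. Control Inf. Theory}, vol.~9, pp.~19--31, 1980.

\bibitem{heegard-elgamal}
C. Heegard and A. El Gamal, ``On the capacity of computer memory with
defects,'' {\em IEEE Trans. Inf. Theory}, vol.~29, pp.~731--739, 1983.

\bibitem{tan}
V. Y. F. Tan, ``A formula for the capacity of the general Gel'fand-Pinsker
channel,'' arXiv:1210.1091, 2012.

\bibitem{warsi-coon}
N. A. Warsi and J. Coon, ``Coding for classical-quantum channels with rate
limited side information at the encoder: An information-spectrum approach,''
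arXiv:1512.03878, 2015.

\bibitem{rsw}
J. Radhakrishnan, P. Sen, and N. Warsi, ``One-shot Marton inner bound for
classical-quantum broadcast channel,'' arXiv:1410.3248, 2014.

\bibitem{yag}
M. H. Yassaee, M. R. Aref, and A. Gohari, ``A technique for deriving one-shot
achievability results in network information theory,'' arXiv:1303.0696, 2013.

\bibitem{li-anantharam}
C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability
via the Poisson matching lemma,'' arXiv:1812.03616, 2018.

\bibitem{cheng}
H.-C. Cheng, ``Simple and tighter derivation of achievability for classical
communication over quantum channels,'' arXiv:2208.02132, 2022.

\bibitem{wilde}
M. M. Wilde, ``Quantum simultaneous decoding via pretty-good measurements of
tilted states,'' arXiv:2610.15955, 2026.

\bibitem{odonnell}
R. O'Donnell and R. Venkateswaran, ``The quantum union bound made easy,''
arXiv:2103.07827, 2021.

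\bibitem{feinstein}
A. Feinstein, ``A new basic theorem of information theory,''
{\em IRE Trans. PGIT}, vol.~4, pp.~2--22, 1954.

\bibitem{winter}
A. Winter, ``Coding theorem and strong converse for quantum channels,''
{\em IEEE Trans. Inf. Theory}, vol.~45, pp.~2481--2485, 1999.

\bibitem{ogawa-nagaoka}
T. Ogawa and H. Nagaoka, ``A new proof of the channel coding theorem via
hypothesis testing in quantum information theory,'' arXiv:quant-ph/0208139,
2002.

\bibitem{steinberg-verdu}
Y. Steinberg and S. Verd\'u, ``Simulation of random processes and
rate-distortion theory,'' {\em IEEE Trans. Inf. Theory}, vol.~42,
pp.~63--86, 1996.

\bibitem{elkayam-feder}
N. Elkayam and M. Feder, ``One shot approach to lossy source coding under
average distortion constraints,'' arXiv:2001.03983, 2020.

\bibitem{wyner}
A. D. Wyner, ``On source coding with side information at the decoder,''
{\em IEEE Trans. Inf. Theory}, vol.~21, pp.~294--300, 1975.

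\bibitem{iwata-muramatsu}
K. Iwata and J. Muramatsu, ``An information-spectrum approach to
rate-distortion function with side information,''
{\em IEICE Trans. Fundamentals}, vol.~E85-A, pp.~1387--1395, 2002.

\bibitem{ajw}
A. Anshu, R. Jain, and N. A. Warsi, ``A hypothesis testing approach for
communication over entanglement assisted compound quantum channel,''
arXiv:1706.08286, 2017.

\bibitem{sen}
P. Sen, ``Unions, intersections and a one-shot quantum joint typicality
lemma,'' arXiv:1806.07278, 2018.

\bibitem{beigi-tomamichel}
S. Beigi and M. Tomamichel, ``Lower bounds on error exponents via a new
quantum decoder,'' arXiv:2310.09014, 2023.

\end{thebibliography}
\end{document}
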